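\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark*}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\1{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\argmax}{arg\,max}

\title[Risk of the Tail Inflation Estimator]{Sharp Risk Bounds for the Tail Inflation Estimator of Sparse Normal Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given independent observations $Y_i\sim N(\mu_i,1)$, we fit a log-convex, non-decreasing inflation of the $\chi^2_1$ density to $Y_1^2,\ldots,Y_n^2$ by maximum likelihood, and estimate $\mu$ by Tweedie's formula. The rule has no tuning parameter. We prove that it attains the minimax risk over vectors with $s=o(n)$ nonzero entries, including the constant, if and only if $s/\log n\to\infty$. We find the corresponding exact condition for sparse $l_p$ balls with $0<p<2$. In the same range of $s$ we bound the risk at each individual vector from both sides, and show that entries well above $\sqrt{2\log(n/s)}$ cost nothing to first order. For independent signals drawn from any scale mixture of centered normals, the risk is asymptotic to the Bayes risk whenever the latter grows faster than $\log^3n$.
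\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A sparse signal observed in noise reveals itself through an excess of large observations. McCullagh and Polson \cite{MP12,MP18} describe this excess as an inflation of the tail of a null density $f$ on $\R_{\geq0}$. The logarithm of the inflation factor is taken from the class
\[
\Theta_1:=\left\{\theta:\R_{\geq0}\to\R~\middle|~\text{$\theta$ convex, non-decreasing, }\int e^{\theta(x)}f(x)\,dx=1\right\},
\]
and its maximum likelihood estimate from data $x_1,\ldots,x_n$ is
\[
\hat\theta:=\argmax_{\theta\in\Theta_1}\sum_{i=1}^n\theta(x_i).
\]
D\"umbgen, M\"osching and Str\"ahl \cite{DMS} gave an active set algorithm for $\hat\theta$, and Sommer-Simpson \cite{SS} proved that it converges. So $\hat\theta$ can be computed. Our aim is to decide whether it recovers the sparse signal that motivated it. We work throughout in the original setting of the model.

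\begin{assumption}\label{assm:model}
We observe $Y_i=\mu_i+Z_i$ for $i=1,\ldots,n$, where $n\geq3$ and the $Z_i$ are independent $N(0,1)$ variables. The data are $x_i=Y_i^2$, and $f$ is the $\chi^2_1$ density.
\end{assumption}

Tweedie's formula \cite{Efron} turns the fitted density into the estimator
\begin{equation}\label{def:muhat}
\hat\mu_i:=2\hat\theta'(Y_i^2)\,Y_i .
\end{equation}
For a fixed vector $\mu\neq0$ the fitted model is always wrong. Indeed, the logarithm of the average density ratio $n^{-1}\sum_ie^{-\mu_i^2/2}\cosh(\mu_i\sqrt x)$ is increasing and $o(x)$, so it is not convex. Nevertheless we prove the following, with universal constants.

\begin{itemize}
\item If $\mu$ has at most $s$ nonzero entries, of any size, and $1\leq s\leq n$, then
\[
\E\|\hat\mu-\mu\|^2\leq2s\log(n/s)+2s+C(s^{3/4}+\log n)\log n .
\]
This is a case of an oracle inequality for all $\mu\in\R^n$ (Theorem~\ref{thm:oracle}).
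\item Let $0\leq p<2$ and $1\leq m=o(n)$. The estimator is asymptotically minimax over $\{\sum_i|\mu_i|^p\leq m\}$ if and only if $m/(\log n)^{1+p/2}\to\infty$ (Theorem~\ref{thm:minimax}). The obstruction is the risk at $\mu=0$, which has exact order $\log^2n$.
\item Let $\mu$ have at most $s$ nonzero entries, where $s/\log n\to\infty$ and $s/n\to0$, and put $\lambda=\sqrt{2\log(n/s)}$. Up to $o(s\lambda^2)$, the risk lies between the sums of $\mu_i^2$ over $|\mu_i|\leq\lambda-\sqrt\lambda$ and over $|\mu_i|\leq\lambda+\sqrt\lambda$ (Theorem~\ref{thm:pointwise}).
\end{itemize}

The vector $\mu$ is fixed except in Section~\ref{sec:bayes}, which treats a case where the model is correct.

\begin{assumption}[Section~\ref{sec:bayes} only]\label{assm:prior}
The $\mu_i$ are i.i.d.\ and independent of the $Z_i$. Their law is a mixture of the laws $N(0,\sigma^2)$, with an arbitrary mixing distribution for $\sigma\in[0,\infty)$.
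\end{assumption}

This covers the Laplace, Student and horseshoe priors, with or without an atom at zero. If $R$ is the Bayes risk for the whole vector, the regret of $\hat\mu$ is at most $C(R^{3/5}\log^{6/5}n+\log^3n)$, with no moment condition (Theorem~\ref{thm:bayes}).

We know of no earlier risk bound for (\ref{def:muhat}). The idea of inserting a shape-constrained MLE into Tweedie's formula is due to Koenker and Mizera \cite{KM}. They impose convexity in $y$ rather than in $y^2$, which is ``Setting 2A'' of \cite{DMS}, while ours is ``Setting 2B''. The closest theory is that of Jiang and Zhang \cite{JZ} for the MLE over all normal location mixtures. They prove asymptotic minimaxity for $0<p<2$ when $m/(\log n)^{4+p/2+3/p}\to\infty$. They also prove that the oracle risk is attained when it grows faster than $\log^5n$, under conditions on the size of the signals. For compactly supported priors, mixture methods have polylogarithmic regret \cite{JZ,CW}, which is much smaller than our bound when $R$ is of order $n$. Among procedures designed for sparsity, false discovery rate thresholding was shown to be asymptotically minimax for $\log^5n\leq m\leq n^{1-\epsilon}$ in \cite{ABDJ}, and for $p=0$ the SLOPE estimator needs no lower bound on $m$ \cite{SC}.

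Section~\ref{sec:summary} collects the properties of $\hat\theta$ that we need, and Section~\ref{sec:overview} outlines the proof. Sections~\ref{sec:norm}--\ref{sec:cross} contain the estimates behind the upper bounds, and Section~\ref{sec:null} contains the lower bound. These are combined in Section~\ref{sec:main}. Section~\ref{sec:bayes} treats random signals, and Section~\ref{sec:conclusion} concludes.

\section{Properties of the Estimator and Results from \cite{DMS}}\label{sec:summary}

Let $M$ be the $\chi^2_1$ law, let $dP_\theta=e^\theta dM$, and let $\hat P$ be the empirical distribution of the $x_i$. Almost surely the $x_i$ are positive and distinct. We write $\varphi$ for the standard normal density and $\ell:=\log n$. The notation $X\lesssim X'$ means $X\leq CX'$ for a universal constant $C$, and $X\asymp X'$ means that both $X\lesssim X'$ and $X'\lesssim X$.

The following is Lemma 2.7 of \cite{DMS}, together with the first-order conditions in Section 3.1 of that paper.

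\begin{lemma}[D\"umbgen, M\"osching and Str\"ahl]\label{lem:DMS}
The MLE $\hat\theta$ exists and is unique. It is piecewise linear, with slopes less than $1/2$ and finitely many breakpoints, none of which is an observation. Here $0$ counts as a breakpoint if $\hat\theta'(0+)>0$. The function
\[
h(\tau):=\int(x-\tau)^+\,d(\hat P-P_{\hat\theta})
\]
is non-positive on $\R_{\geq0}$ and vanishes at each breakpoint.
\end{lemma}

It is convenient to work on the scale $t=\sqrt x$.

\begin{notation}
Let $U_i:=|Y_i|$ and $S(t):=\#\{i:U_i>t\}$. For $t\geq0$ put
\begin{gather*}
a(t):=2\hat\theta'(t^2+),\qquad b(t):=1-a(t),\qquad q(t):=2\varphi(t)e^{\hat\theta(t^2)},\\
\delta(t):=ta(t),\qquad r(t):=tb(t).
\end{gather*}
Let $K$ be the set of $t\geq0$ such that $t^2$ is a breakpoint, and let $\nu$ be the measure on $K$ with $\nu[0,t]=a(t)$. A \emph{cell} is an interval between consecutive points of $K\cup\{0,\infty\}$.
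\end{notation}

Thus $\hat\mu_i=a(U_i)Y_i$, where $a$ is a non-decreasing step function with values in $[0,1)$. The fitted density of the $U_i$ is $q$, and $q'=-rq$ off $K$. Since $\hat\theta$ is non-decreasing and $P_{\hat\theta}$ has mass one, $\hat\theta(0)\leq0$.

\subsection{Consequences of the first-order conditions}
Comparisons of the following kind are a standard tool in shape-constrained estimation; see \cite{DR} for the log-concave case.

\begin{lemma}\label{lem:compare}
Let $\kappa<\kappa'$ belong to $K\cup\{0,\infty\}$, and let $v$ be convex on $[\kappa^2,\kappa'^2)$ with finite right derivative at $\kappa^2$. If $\kappa\notin K$, suppose also that $v$ is non-decreasing. Then
\[
\sum_{\kappa<U_i<\kappa'}v(U_i^2)\leq n\int_\kappa^{\kappa'}v(t^2)q(t)\,dt .
\]
Equality holds if $v$ is constant, or if $v$ is affine and $\kappa\in K$.
\end{lemma}
\begin{proof}
Away from the observations, $h'(\tau)=(P_{\hat\theta}-\hat P)(\tau,\infty)$. This vanishes at $0$, at $\infty$, and at each positive breakpoint, where $h$ is maximal. So $\hat P-P_{\hat\theta}$ gives mass zero to $A:=(\kappa^2,\kappa'^2)$, and it integrates every affine function to zero over $(\kappa'^2,\infty)$. Hence
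\[
\int_A(x-\tau)^+d(\hat P-P_{\hat\theta})=h(\tau)\qquad(\kappa^2\leq\tau<\kappa'^2).
\]
Now write $v(x)=v(\kappa^2)+v'(\kappa^2+)(x-\kappa^2)+\int_A(x-\tau)^+v''(d\tau)$ and apply Lemma~\ref{lem:DMS}.
\end{proof}

\begin{lemma}\label{lem:identities}
We have $\sum_iU_ir(U_i)\leq n$, and
\begin{align}
\sum_{U_i<\kappa}\hat\mu_i^2&=n\int_0^\kappa\delta^2q&&(\kappa\in K\cup\{\infty\}),\label{id:norm}\\
\sum_{U_i>\kappa}U_ir(U_i)&=S(\kappa)+n\kappa q(\kappa)&&(\kappa\in K),\label{id:tail}\\
\langle\hat\mu,Y-\hat\mu\rangle&=\sum_ia(U_i)+n\int tq(t)\,\nu(dt).\label{id:stein}
\end{align}
\end{lemma}
\begin{proof}
On each cell, $\delta^2$, $tr$ and $\delta r$ are non-negative multiples of $t^2$. If $0\notin K$, then $\delta$ vanishes on the first cell. Apply Lemma~\ref{lem:compare} to each cell. This gives (\ref{id:norm}). The other claims follow from $rq=-q'$, which gives
\[
\int_\kappa^\infty trq=\kappa q(\kappa)+\int_\kappa^\infty q,\qquad
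\int\delta rq=\int q\,d\delta=\int aq+\int tq\,d\nu,
\]
because $n\int q$ over a cell is the number of observations in that cell.
\end{proof}

The next bound is analogous to the bound on the score of a fitted normal mixture used in \cite{JZ}.

\begin{lemma}\label{lem:score}
Let $\Gamma(u):=\log(2n(1+u))$. If $u$ is one of the $U_i$, then
\[
r(u)+\int_{[0,u]}t\,\nu(dt)=\int_0^ub\leq\sqrt{2\Gamma(u)}\qquad\text{and}\qquad r(u)\leq\frac{2\Gamma(u)}u .
\]
\end{lemma}
\begin{proof}
If $\theta\in\Theta_1$, then $\log((1-\epsilon)e^{\hat\theta}+\epsilon e^\theta)\in\Theta_1$ for $0\leq\epsilon\leq1$. Differentiating the log-likelihood at $\epsilon=0$ gives $\sum_ie^{\theta(x_i)-\hat\theta(x_i)}\leq n$. Take the affine $\theta$ that corresponds to $Y\sim N(0,1+u^2)$. We obtain $q(u)\geq2\varphi(1)/(n(1+u))$. As $q(0)\leq2\varphi(0)$,
\[
\int_0^ur=\log\frac{q(0)}{q(u)}\leq\Gamma(u).
\]
Since $b\leq1$, we have $(\int_0^ub)^2\leq2\int_0^ur$. Since $b$ is non-increasing, $ur(u)\leq2\int_0^ur$. The stated equality is the integral of $dr=b\,dt-t\,\nu(dt)$.
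\end{proof}

\begin{remark*}
Sommer-Simpson's theorem \cite{SS} shows that D\"umbgen's algorithm computes $\hat\mu$. The iterates $\theta_k\in\Theta_1$ converge in likelihood, and Lemma~\ref{lem:compare} gives
\[
\int(\hat\theta-\theta_k)\,d\hat P\geq\int(\hat\theta-\theta_k)\,dP_{\hat\theta}.
\]
By Pinsker's inequality, $e^{\theta_k}\to e^{\hat\theta}$ in $L^1(M)$. Monotonicity gives pointwise convergence on $(0,\infty)$. Convexity then gives $\theta_k'(x_i+)\to\hat\theta'(x_i)$, as $x_i$ is not a breakpoint.
\end{remark*}

\section{Proof of the Risk Bounds: Overview}\label{sec:overview}

We start from the identity
\begin{equation}\label{eqn:decomposition}
\E\|\hat\mu-\mu\|^2=\|\mu\|^2-\E\|\hat\mu\|^2+2\,\E\langle\hat\mu,\hat\mu-\mu\rangle .
\end{equation}
In Section~\ref{sec:norm} we bound $\|\hat\mu\|^2$ from below for every data set. The last term would vanish for a posterior mean, on averaging over the prior. In Section~\ref{sec:cross} we show that it is never much above zero for $\hat\mu$, although the model is wrong. The reason is that the fitted density cannot lie far below the true one at a breakpoint.

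Our error terms depend on the following measure of sparsity.

\begin{definition}
For a real number $s\in[1,n]$, we say that $\mu$ is \textbf{effectively $s$-sparse} if
\[
\sum_{i=1}^n\min\left(1,\frac{\mu_i^2}{\log(en/s)}\right)\leq s .
\]
\end{definition}

This holds if $\mu$ has at most $s$ nonzero entries. Every vector is effectively $n$-sparse.

\begin{notation}
Let $N(t):=\E S(t)$ and $N^0(t):=n\PP(|Z_1|>t)$. Given $s$, define $t_0$ by $N^0(t_0)=s$, and put
\[
J:=\lfloor t_0^2\rfloor,\qquad n_j:=N^0(\sqrt j),\qquad a_j:=a(\sqrt{j+2}).
\]
The windows $W_j:=[\sqrt j,\sqrt{j+1})\cap[0,t_0]$, for $j=0,\ldots,J$, partition $[0,t_0]$.
\end{notation}

On $[0,t_0]$ the noise dominates, and we show in Section~\ref{sec:slope} that $a$ is small there. Beyond $t_0$ the expected number of observations is $O(s)$. The hazard rate of $M$ decreases to $1/2$. This and the usual bounds on the normal tail give
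\begin{equation}\label{eqn:geometric}
\begin{gathered}
\tfrac14\leq n_{j+1}/n_j\leq e^{-1/2},\qquad n_{J+1}<s\leq n_J,\\
t_0^2\leq2\log(n/s),\qquad2n\varphi(t)\leq(1+t)N^0(t).
\end{gathered}
\end{equation}

\section{A Lower Bound on $\|\hat\mu\|^2$}\label{sec:norm}

We apply Stein's integration by parts \cite{Stein} to the fitted density, and return to the data with Lemma~\ref{lem:compare}.

\begin{lemma}\label{lem:norm}
For all $\lambda\geq0$ and $\kappa\in K\cup\{\infty\}$,
\[
\sum_{U_i<\kappa}\hat\mu_i^2\geq\sum_{U_i<\kappa}(U_i^2-\lambda^2)^+-2ne^{-\lambda^2/2}.
\]
Also $\|\hat\mu\|^2\geq(2\alpha-\alpha^2)\|Y\|^2-2\alpha n$ for all $\alpha\in[0,1]$.
\end{lemma}
\begin{proof}
Let $Q:=\int_0^\kappa\delta^2q$, and let $g\geq0$ be Lipschitz with $g(0)=0$. Since $\delta q=tq+q'$, and the boundary term at $\kappa$ is non-negative,
\begin{equation}\label{ineq:dual}
Q\geq\int_0^\kappa(2g\delta-g^2)q\geq\int_0^\kappa(2tg-g^2-2g')q .
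\end{equation}
Put $G(x):=\int_0^\kappa(t^2-x)^+q(t)\,dt$. For $g(t)=(t-\sqrt x)^+$, inequality (\ref{ineq:dual}) reads
\[
Q\geq G(x)+2G'(x)\qquad(x\geq0).
\]
So $e^{x/2}(G(x)-Q)$ is non-increasing, and its value at $0$ is at most $-2G'(0)\leq2$. Therefore $Q\geq G(\lambda^2)-2e^{-\lambda^2/2}$. The first claim follows from (\ref{id:norm}) and Lemma~\ref{lem:compare} with $v(x)=(x-\lambda^2)^+$. For the second, take $\kappa=\infty$, $g(t)=\alpha t$ and $v(x)=x$.
\end{proof}

\section{Upper Bounds on the Slope of $\hat\theta$}\label{sec:slope}

In this section we show that $\hat\theta$ is nearly flat where the data look like noise. Note that $N\geq N^0$, and put
\[
\Delta(t):=\sup_{u\geq t}\,(N-N^0)(u),\qquad D(t):=\sup_{u\geq t}|S-N|(u).
\]
By Lemma~\ref{lem:maximal}, $\E D(t)^2\leq16N(t)$.

\begin{lemma}\label{lem:slope}
For every $t\in K$ we have $a(t)\lesssim(\Delta(t)+D(t))/N^0(t)$.
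\end{lemma}
\begin{proof}
Let $\tau=t^2$ and $k(x):=(\tau+1-x)^+$. For $0\leq\alpha<1$, let $\bar k_\alpha$ be the mean of $k$ under the density proportional to $e^{\alpha x/2}f(x)$ on $(\tau,\infty)$. Then
\[
\frac{d}{d\alpha}\bar k_\alpha=\tfrac14\E\bigl[(k(X)-k(X'))(X-X')\bigr]\leq0,
\]
where $X,X'$ are independent with that density. For $\alpha\leq1/2$, the events $X\leq\tau+1/2$ and $X\geq\tau+1$ have probabilities at least $1-e^{-1/8}$ and $1/4$. So the derivative is bounded away from zero for these $\alpha$. It follows that $\bar k_\alpha\leq\bar k_0-c\alpha$ for all $\alpha<1$, with a universal $c>0$.

Take $\alpha=a(t)$. On $(\tau,\infty)$ the function $\hat\theta(x)-\alpha x/2$ is non-decreasing and $k$ is non-increasing. Hence the mean of $k$ under $P_{\hat\theta}$, conditioned on $(\tau,\infty)$, is at most $\bar k_\alpha$. By Lemma~\ref{lem:compare},
\[
S(t)-\int_\tau^{\tau+1}S(\sqrt x)\,dx=\sum_{U_i>t}k(U_i^2)\leq S(t)(\bar k_0-c\alpha).
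\]
With $N^0$ in place of $S$, the left side equals $N^0(t)\bar k_0$. Making this replacement on both sides gives $c\alpha N^0(t)\leq3(\Delta(t)+D(t))$.
\end{proof}

\begin{lemma}\label{lem:windows}
Let $\mu$ be effectively $s$-sparse. Then $N(\sqrt j)\lesssim n_j$ for $j\leq J+2$, and in particular $N(t_0)\lesssim s$. For $j\leq J$,
\begin{align}
a_j&\lesssim(s/n_j)^{3/4}+\sum_{i\leq j+2}D(\sqrt i)/n_i,\label{ineq:aj}\\
(\E a_j^2)^{1/2}&\lesssim(s/n_j)^{3/4}+n_j^{-1/2}.\label{ineq:ajL2}
\end{align}
\end{lemma}
\begin{proof}
The function $z\mapsto\PP(|z+Z_1|>u)-\PP(|Z_1|>u)$ is even, is at most one, and vanishes at zero. Its second derivative is $(u-z)\varphi(u-z)+(u+z)\varphi(u+z)$, which is $O(1/(1+u^2))$ for $|z|\leq(1+u)/2$. The function is therefore $\lesssim\min(1,z^2/(1+u^2))$. Summing over the coordinates,
\[
\Delta(\sqrt j)\lesssim s\max\left(1,\frac{\log(en/s)}{1+j}\right).
\]
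By (\ref{eqn:geometric}), $\log(en/s)\lesssim J+1$. So for $j\leq J+2$,
\[
\Delta(\sqrt j)\lesssim s\bigl(1+(J-j)^+\bigr)\lesssim s(n_j/s)^{1/4}\lesssim n_j .
\]
This proves the first claim. Either $a_j=0$, or $a_j=a(t)$ for some $t\in K$ with $t^2\leq j+2$. Lemma~\ref{lem:slope} then gives (\ref{ineq:aj}). Taking $L^2$ norms and summing a geometric series gives (\ref{ineq:ajL2}).
\end{proof}

\section{An Upper Bound on $\E\langle\hat\mu,\hat\mu-\mu\rangle$}\label{sec:cross}

Throughout this section $\mu$ is effectively $s$-sparse. Very large entries will be handled separately, so let $I:=\{i:|\mu_i|\leq n^2\}$. Define
\begin{gather*}
S_I(t):=\sum_{i\in I}\1\{U_i>t\},\qquad H(t):=\sum_{i\in I}\sign(Y_i)Z_i\1\{U_i>t\},\\
\pi(t):=\sum_{i\in I}\bigl(\varphi(t-\mu_i)+\varphi(t+\mu_i)\bigr).
\end{gather*}
Direct integration gives $\E S_I(t)=\int_t^\infty\pi$ and $\E H(t)=\pi(t)$. The ratio $\pi/\varphi$ is a positive combination of hyperbolic cosines, so it is non-decreasing. Using $z\varphi(z)\leq\E Z_1^2\1\{Z_1>z\}$, and then splitting according to whether $Z_i^2\leq4\ell$, we get
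\begin{equation}\label{ineq:piprime}
-\pi'(t)\leq\sum_i\E Z_i^2\1\{U_i>t\}\lesssim\ell\,(N(t)+1).
\end{equation}
Put
\[
F(t):=\sup_{u\geq t}\Bigl(|S_I-\E S_I|(u)+\ell^{-1/2}|H-\pi|(u)\Bigr),\qquad F_j:=F(\sqrt j).
\]
By (\ref{ineq:piprime}) and Lemmas~\ref{lem:maximal} and \ref{lem:windows},
\begin{equation}\label{ineq:F}
\E F_j^2\lesssim n_j\quad(j\leq J),\qquad\E F(t_0)^2\lesssim s .
\end{equation}

We first compare the fitted density with the true one at a breakpoint.

\begin{lemma}\label{lem:deficit}
Let $t\in K$. If $t\in W_j$, then
\[
t\bigl(\pi(t)-nq(t)\bigr)\lesssim\ell\bigl(\sqrt{n_ja_jF_j}+F_j\bigr).
\]
If $t>t_0$, then $\pi(t)-nq(t)\lesssim\sqrt{\ell sF(t_0)}$.
\end{lemma}
\begin{proof}
Let $k(u)$ decrease from $1$ to $0$ on $[t,\infty)$ and be a convex function of $u^2$. Lemma~\ref{lem:compare} and integration by parts give
\begin{equation}\label{ineq:kernel}
n\int_t^\infty kq\geq\sum_{i\in I,\,U_i>t}k(U_i)\geq\int_t^\infty k\pi-2F(t).
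\end{equation}

Suppose $t\in W_j$. Take $k(u)=(1-(u^2-t^2)/w)^+$ with $0<w\leq1$. The hazard rate of $M$ is at least $1/2$, so $Q:=2n\int_t^\infty k\varphi\gtrsim wn_j$. Let $\omega:=\pi(t)/(2n\varphi(t))$. As $\pi/\varphi$ is non-decreasing, we have $\int_t^\infty k\pi\geq\omega Q$ and $\omega\leq N(t)/N^0(t)\lesssim1$. On the support of $k$ we have $\hat\theta(u^2)\leq\hat\theta(t^2)+a_jw/2$. So (\ref{ineq:kernel}) gives $e^{\hat\theta(t^2)+a_jw/2}\geq\omega-2F_j/Q$, and hence
\[
\omega-e^{\hat\theta(t^2)}\lesssim a_jw+\frac{F_j}{wn_j}.
\]
Multiply by $2nt\varphi(t)\lesssim\ell n_j$ and minimize over $w\in(0,1]$.

Suppose $t>t_0$. Take $k(u)=(1-(u-t)/w)^+$ with $w>0$. The density $q$ is decreasing, and $-\pi'\lesssim\ell s$ on $[t_0,\infty)$ by (\ref{ineq:piprime}). So (\ref{ineq:kernel}) gives $\pi(t)-nq(t)\lesssim\ell sw+F(t_0)/w$. Minimize over $w$.
\end{proof}

\begin{proposition}\label{prop:cross}
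If $\mu$ is effectively $s$-sparse, then $\E\langle\hat\mu,\hat\mu-\mu\rangle\lesssim\ell(s^{3/4}+\ell)$.
\end{proposition}
\begin{proof}
Since $\hat\mu-\mu=Z-(Y-\hat\mu)$, identity (\ref{id:stein}) gives
\begin{equation}\label{eqn:cross}
\langle\hat\mu,\hat\mu-\mu\rangle=\sum_ia(U_i)(Y_iZ_i-1)-n\int tq(t)\,\nu(dt).
\end{equation}

First let $i\notin I$. As $\E(Y_iZ_i-1)=0$, the $i$th summand has mean $-\E\,b(U_i)(Y_iZ_i-1)$. Lemma~\ref{lem:identities} gives $b(U_i)\leq\min(1,n/U_i^2)$. Splitting according to whether $|Z_i|\leq|\mu_i|/2$ shows that this mean is $O(1/n)$. These indices contribute $O(1)$ in total.

For the other indices, let $u_*$ be the largest of $t_0$ and the $U_i$ with $i\in I$. Put $g(t):=t-r(\min(t,u_*))$. Let $\tilde a$ equal $a$ on $[0,u_*]$ and $1$ on $(u_*,\infty)$, with $\tilde a(0-)=0$. Then
\[
dg=\tilde a\,dt+t\1\{t\leq u_*\}\,\nu(dt).
\]
No $U_i$ lies in $K$, so
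\[
\sum_{i\in I}a(U_i)Y_iZ_i=\int H\,dg,\qquad\sum_{i\in I}a(U_i)=\int S_I\,d\tilde a .
\]
Also $\int\pi\tilde a\,dt=\int(\E S_I)\,d\tilde a$. The remaining part of (\ref{eqn:cross}) is therefore at most $T_1+T_2+T_3$, where
\[
T_1:=\int(H-\pi)\,dg,\quad T_2:=\int(\E S_I-S_I)\,d\tilde a,\quad T_3:=\int_{[0,u_*]}t(\pi-nq)\,d\nu .
\]
Let $B:=\sqrt{2\Gamma(u_*)}$. If $u_*>t_0$, then $u_*$ is an observation. So by Lemma~\ref{lem:score}, each of the measures $b\,dt$ and $t\,\nu(dt)$ gives mass at most $B$ to $(t_0,u_*]$. Since $\E u_*\lesssim n^2$, Jensen's inequality gives $\E B^2\lesssim\ell$.

The variable $T_0:=\int_{t_0}^\infty(H-\pi)\,dt$ has mean zero, and
\[
T_1-T_0=\int_{[0,t_0]}(H-\pi)\,d\delta-\int_{(t_0,u_*]}(H-\pi)\,dr .
\]
The positive measure $d\delta$ gives mass $\lesssim\sqrt\ell\,a_j$ to $W_j$, and $\nu(W_j)\leq a_j$. Using Lemma~\ref{lem:deficit} for $T_3$, we find
\[
T_1-T_0+T_2+T_3\lesssim\ell\sum_{j\leq J}\bigl(a_jF_j+n_j^{1/2}a_j^{3/2}F_j^{1/2}\bigr)+\sqrt\ell\,B\Bigl(F(t_0)+\sqrt{sF(t_0)}\Bigr).
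\]
By (\ref{ineq:F}) and the Cauchy--Schwarz inequality, the last term has mean $\lesssim\ell s^{3/4}$. Put $c_j:=1+s^{3/4}n_j^{-1/4}$, so that (\ref{ineq:ajL2}) reads $(\E a_j^2)^{1/2}\lesssim c_jn_j^{-1/2}$. By H\"older's inequality and (\ref{ineq:F}), the $j$th summand has mean $\lesssim c_j+c_j^{3/2}$. Finally, (\ref{eqn:geometric}) gives $\sum_{j\leq J}c_j^{3/2}\lesssim\ell+s^{3/4}$.
\end{proof}

\section{A Lower Bound on the Risk at the Zero Entries}\label{sec:null}

In this section we show that the term $\ell^2$ cannot be removed. Chance fluctuations force a positive slope in each of about $\ell/2$ windows, and each window adds a multiple of $\ell$ to the risk.

\begin{proposition}\label{prop:null}
There is a universal $c>0$ such that, for all sufficiently large $n$ and every $\mu$ with at most $n^{1/8}$ nonzero entries,
\[
\E\sum_{i:\,\mu_i=0}\hat\mu_i^2\geq c\log^2n .
\]
\end{proposition}
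\begin{proof}
Take $s=n^{1/8}$ and fix an integer $j\in[\ell/2,\ell]$. For large $n$ we have $n_j\geq s^3$, so (\ref{ineq:ajL2}) gives $\E a_i\lesssim n_i^{-1/2}$ for $i\leq j$. For $y\geq j$, let $V(y)$ be the sum
\[
\sum_{i:\,\mu_i=0}(Z_i^2-j)\1\{Z_i^2>y\}
\]
minus its mean. The variance of $V(j)$ is $\asymp n_j$, and the third absolute moments of its summands total $O(n_j)$. By the Berry--Esseen theorem, $\PP(V(j)\geq\sqrt{n_j})\geq c_1$ for large $n$, where $c_1>0$ is universal.

Let $\eta\in(0,1)$ and an integer $d\geq1$ be constants, chosen below. Consider the conditions
\begin{equation}\label{cond:null}
\sup_{y\geq j+d}|V(y)|\leq\tfrac14\sqrt{n_j},\qquad\int_0^{j-d}a(\sqrt x)\,dx\leq\eta\,n_j^{-1/2}.
\end{equation}
By Lemma~\ref{lem:maximal}, the first fails with probability $\lesssim d^2e^{-d/2}$. By Markov's inequality and (\ref{eqn:geometric}), the second fails with probability $\lesssim e^{-d/4}/\eta$.

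Suppose that (\ref{cond:null}) holds and that
\begin{equation}\label{cond:flat}
a(\sqrt{j+d})\leq(\eta/d)\,n_j^{-1/2}.
\end{equation}
Let $\kappa$ be the first point of $K\cup\{\infty\}$ with $\kappa^2>j+d$. As $\hat\theta(0)\leq0$, we have $\hat\theta(x)\leq\eta n_j^{-1/2}(1+x-j)$ for $j\leq x<\kappa^2$. Under $M$, the excess over $j$ is stochastically smaller than an exponential variable with mean $2$. So Lemma~\ref{lem:compare} gives
\[
\sum_{U_i<\kappa}(U_i^2-j)^+\leq n\int_j^{\kappa^2}(x-j)e^{\hat\theta}dM\leq n\int_j^{\kappa^2}(x-j)\,dM+C\eta\sqrt{n_j}.
\]
Keeping only the zero entries on the left, we get $V(j)-V(\kappa^2)\leq C\eta\sqrt{n_j}+O(s)$, where $V(\infty)=0$. Choose $\eta$ with $C\eta\leq1/4$. Then $V(j)<\sqrt{n_j}$ for large $n$.

Now choose $d$ so that (\ref{cond:null}) fails with probability at most $c_1/2$. By the previous paragraph, (\ref{cond:flat}) fails with probability at least $c_1/2$. With probability tending to one, uniformly in $j$, at least $c_2n_j$ zero entries have $Z_i^2\in[j+d,j+d+1)$, where $c_2>0$ depends only on $d$. When both events occur, the sum of $\hat\mu_i^2$ over these entries is at least $c_2(\eta/d)^2j$. The intervals are disjoint for different $j$, so we may add the expectations.
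\end{proof}

\section{Proof of the Risk Bounds}\label{sec:main}

We now combine the preceding estimates. All results in this section are under Assumption~\ref{assm:model}, with $\mu$ fixed.

\begin{theorem}\label{thm:oracle}
There is a universal $C$ such that, for every $s\in[1,n]$ and every effectively $s$-sparse $\mu$,
\[
\E\|\hat\mu-\mu\|^2\leq\inf_{\lambda\geq0}\left\{\sum_{i=1}^n\min(\mu_i^2,\lambda^2)+2ne^{-\lambda^2/2}\right\}+C(s^{3/4}+\log n)\log n .
\]
The same bound holds with the infimum replaced by $n\|\mu\|^2/(n+\|\mu\|^2)$.
\end{theorem}
\begin{proof}
Insert Lemma~\ref{lem:norm}, with $\kappa=\infty$, and Proposition~\ref{prop:cross} into (\ref{eqn:decomposition}). For the first bound, note that
\[
\mu_i^2-\E(Y_i^2-\lambda^2)^+=\E\min(Y_i^2,\lambda^2)-1\leq\min(\mu_i^2,\lambda^2).
\]
For the second, $\|\mu\|^2-\E\|\hat\mu\|^2\leq(1-\alpha)^2\|\mu\|^2+\alpha^2n$, and we minimize over $\alpha$.
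\end{proof}

With Proposition~\ref{prop:null}, this shows that the risk at $\mu=0$ has exact order $\log^2n$.

For $0\leq p<2$, let $B_p(m):=\{\mu\in\R^n:\sum_i|\mu_i|^p\leq m\}$. For $p=0$ the sum counts the nonzero entries. Let $\mathcal R_p(m)$ be the minimax squared error risk over $B_p(m)$. We use the known fact that, if $m/n\to0$ and $m/(\log n)^{p/2}\to\infty$, then
\begin{equation}\label{eqn:DJ}
\mathcal R_p(m)\sim m\bigl(2\log(n/m)\bigr)^{1-p/2}.
\end{equation}
See \cite{DJHS} for $p=0$, and \cite{DJ} or \cite[Section 2.7]{JZ} for $p>0$.

\begin{theorem}\label{thm:minimax}
Fix $p\in[0,2)$, and let $m=m_n\geq1$ satisfy $m/n\to0$. Then
\[
\frac{\sup_{\mu\in B_p(m)}\E\|\hat\mu-\mu\|^2}{\mathcal R_p(m)}\to1\qquad\iff\qquad\frac m{(\log n)^{1+p/2}}\to\infty .
\]
\end{theorem}
\begin{proof}
Suppose the right side holds, and put $s:=m/\log^{p/2}(en/m)$. Then $s\leq m$ and $s/\ell\to\infty$. As $\min(1,z^2)\leq|z|^p$, every $\mu\in B_p(m)$ is effectively $s$-sparse. Theorem~\ref{thm:oracle} with $\lambda^2=2\log(n/m)$ bounds the risk by
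\[
m\lambda^{2-p}+2m+C\ell(s^{3/4}+\ell).
\]
The first term is asymptotic to $\mathcal R_p(m)$ and has order $s\lambda^2$. The second is negligible because $\lambda\to\infty$. For the third, note that $\lambda^2\geq\ell$ if $m\leq\sqrt n$, while $s\geq n^{1/3}$ for large $n$ otherwise. In both cases the third term is $o(s\lambda^2)$.

Conversely, suppose that $m/\ell^{1+p/2}$ has a finite limit along a subsequence. If the limit is zero, then $\mathcal R_p(m)=o(\ell^2)$, by (\ref{eqn:DJ}) and monotonicity in $m$. Proposition~\ref{prop:null} at $\mu=0$ shows that the ratio diverges.

If the limit is positive, then $\mathcal R_p(m)\sim m(2\ell)^{1-p/2}=O(\ell^2)$. Fix $\eta\in(0,1)$ and put $z:=(1-\eta)\sqrt{2\ell}$. Let $\mu$ have $s=\lfloor m/z^p\rfloor$ entries equal to $z$, and the others zero. Here $s$ has order $\ell$. At $t:=(1-\eta/2)\sqrt{2\ell}$, the number $N^0(t)$ grows like a power of $n$, so $a(t)\to0$ in probability by (\ref{ineq:ajL2}). For each nonzero entry $\PP(U_i\leq t)\to1$, and therefore $\E(\hat\mu_i-z)^2\geq(1-o(1))z^2$. Adding Proposition~\ref{prop:null},
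\[
\E\|\hat\mu-\mu\|^2\geq\bigl((1-\eta)^{2-p}-o(1)\bigr)\mathcal R_p(m)+c\ell^2 .
\]
As $c$ does not depend on $\eta$, the ratio stays away from one when $\eta$ is small.
\end{proof}

Theorem~\ref{thm:oracle} charges $\lambda^2$ for each large entry. Our next result shows that, to first order, this cost is not incurred. It also shows that the cost $\mu_i^2$ of each small entry is incurred in full.

\begin{theorem}\label{thm:pointwise}
Let $\log n\leq s\leq n/2$, let $\mu$ be effectively $s$-sparse, and put
\[
\lambda:=\sqrt{2\log(n/s)},\qquad\mathcal E:=s\lambda^{3/2}+s^{3/4}\log^{5/4}n .
\]
Then, for a universal $C$,
\[
\sum_{|\mu_i|\leq\lambda-\sqrt\lambda}\mu_i^2-C\mathcal E\ \leq\ \E\|\hat\mu-\mu\|^2\ \leq\sum_{|\mu_i|\leq\lambda+\sqrt\lambda}\mu_i^2+C\mathcal E .
\]
If $s/\log n\to\infty$ and $s/n\to0$, then $\mathcal E=o(s\lambda^2)$.
\end{theorem}
\begin{proof}
The last claim follows on treating $s\leq\sqrt n$ and $s>\sqrt n$ separately. Effective sparsity gives $\sum_i\min(\mu_i^2,\lambda^2)\lesssim s\lambda^2$, and $s\geq\ell$ gives $\ell(s^{3/4}+\ell)\lesssim\mathcal E$. So for bounded $\lambda$ the lower bound is trivial and the upper bound follows from Theorem~\ref{thm:oracle}. We may assume that $\lambda$ exceeds a large universal constant.

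Let $\Omega$ be the event of Lemma~\ref{lem:offset}, with $\theta=0$. On $\Omega$, inequality (\ref{ineq:intervals}) and $s\geq\ell$ give $S(\sqrt j)\lesssim n_j$ and $D(\sqrt j)\lesssim\sqrt{sn_j}$ for $j\leq J+2$. By (\ref{ineq:aj}),
\begin{equation}\label{ineq:ajOmega}
a_j\lesssim(s/n_j)^{1/2}\qquad\text{on $\Omega$, for all $j\leq J$}.
\end{equation}

\emph{Upper bound.} Let $\kappa$ be the first point of $K$ at which $b\leq\lambda^{-1/2}$, or $\infty$ if there is none. Lemma~\ref{lem:norm} and the inequality $t^2-\delta^2\leq2tr$ give
\begin{equation}\label{ineq:split}
\|Y\|^2-\|\hat\mu\|^2\leq\sum_{U_i<\kappa}\min(U_i^2,\lambda^2)+2s+2\sum_{U_i>\kappa}U_ir(U_i).
\end{equation}
We bound the right side on $\Omega$. If $\kappa\in W_j$, then $a_j\geq1/2$, so $n_j\lesssim s$ by (\ref{ineq:ajOmega}). Hence $S(\kappa)\lesssim s$, and this is also true if $\kappa>t_0$. Summing (\ref{ineq:ajOmega}) gives $\hat\theta(t_0^2)\lesssim1$, so $nq(\lambda)\leq nq(t_0)\lesssim\lambda s$ by (\ref{eqn:geometric}). As $r\geq\sqrt\lambda$ on $[\lambda,\kappa)$,
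\begin{equation}\label{ineq:decay}
nq(t)\lesssim\lambda s\,e^{-\sqrt\lambda(t-\lambda)}\qquad(\lambda\leq t\leq\kappa).
\end{equation}
If $\kappa>\lambda+2$, Lemma~\ref{lem:compare} with $v(x)=(x-(\lambda+1)^2)^+$ now gives
\[
\lambda^2\,\#\{i:\lambda+2<U_i<\kappa\}\leq\lambda^2n\int_{\lambda+1}^\kappa t^2q(t)\,dt\lesssim s .
\]

If $\lambda+1\leq\kappa<\infty$, then $n\kappa q(\kappa)\lesssim s$ by (\ref{ineq:decay}). If $\kappa<\lambda+1$, then $r\lesssim\sqrt\lambda$ on $[\kappa,\kappa+\lambda^{-1/2}]$. In that case $S(\kappa)=n\int_\kappa^\infty q\gtrsim nq(\kappa)\lambda^{-1/2}$, and so $n\kappa q(\kappa)\lesssim s\lambda^{3/2}$. By (\ref{id:tail}), the last sum in (\ref{ineq:split}) is $\lesssim s\lambda^{3/2}$ in all cases. Thus on $\Omega$,
\[
\|Y\|^2-\|\hat\mu\|^2\leq\sum_{U_i\leq\lambda+2}\min(U_i^2,\lambda^2)+Cs\lambda^{3/2}.
\]
The left side never exceeds $2\sum_iU_ir(U_i)\leq2n$, and $\PP(\Omega^c)\leq n^{-2}$. Therefore
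\[
\|\mu\|^2-\E\|\hat\mu\|^2\leq\sum_i\Bigl(\E\bigl[\min(U_i^2,\lambda^2)\1\{U_i\leq\lambda+2\}\bigr]-1\Bigr)+Cs\lambda^{3/2}.
\]
The $i$th summand is at most $\mu_i^2$. If $|\mu_i|>\lambda+\sqrt\lambda$, it is at most $\lambda^2\PP(Z_1>\sqrt\lambda-2)-1\leq0$. Now use (\ref{eqn:decomposition}) and Proposition~\ref{prop:cross}.

\emph{Lower bound.} Put $t_1:=\lambda-\sqrt\lambda/2$. For large $\lambda$ we have $N^0(t_1)\geq\lambda^4s$, so $t_1<t_0$. Using $S(\sqrt j)\lesssim n_j$ on $\Omega$, and then (\ref{ineq:ajL2}),
\[
\E\sum_{U_i\leq t_1}\hat\mu_i^2\lesssim\lambda^2\sum_{j\leq t_1^2}n_j\E a_j^2+\frac{\lambda^2}n\lesssim\lambda^2\left(\frac{s^{3/2}}{N^0(t_1)^{1/2}}+\ell\right)\lesssim s+\ell^2 .
\]
Let $Q$ be the sum of $\mu_i^2$ over $|\mu_i|\leq\lambda-\sqrt\lambda$, so that $Q\lesssim s\lambda^2$. For these indices $\PP(U_i>t_1)\lesssim1/\lambda$. Keep only those of them with $U_i\leq t_1$, and use $(\hat\mu_i-\mu_i)^2\geq\mu_i^2-2\mu_i\hat\mu_i$. The Cauchy--Schwarz inequality gives
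\[
\E\|\hat\mu-\mu\|^2\geq Q-CQ/\lambda-C\sqrt{Q(s+\ell^2)}\geq Q-C'\bigl(s\lambda+s^{1/2}\ell^{3/2}\bigr).
\]
Since $s\geq\ell$, the last bracket is $\lesssim\mathcal E$.
\end{proof}

\section{Regret under a Scale Mixture Prior}\label{sec:bayes}

When the model is correct, the fit is accurate on every interval. To prove this we use the bounded transform of the likelihood ratio from the theory of $\rho$-estimation \cite{BB}.

\begin{lemma}\label{lem:fit}
Suppose that the $x_i$ are i.i.d.\ with law $P=P_\theta$, where $\theta\in\Theta_1$. With probability at least $1-n^{-2}$, every interval $A$ satisfies
\[
\bigl|P_{\hat\theta}(A)^{1/2}-P(A)^{1/2}\bigr|\lesssim\sqrt{\ell/n}.
\]
\end{lemma}
\begin{proof}
We work on the event of Lemma~\ref{lem:offset}. Let $A_0$ be a cell, viewed on the $x$ scale. The function $z:=e^{(\theta-\hat\theta)/2}$ is convex on $A_0$, and it is non-decreasing if $\hat\theta$ is constant there. Put $\psi:=2\1_{A_0}(z-1)/(z+1)$. On $A_0$ we have
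\[
\psi+\tfrac14\psi^2\leq z-1
\]
and
\[
(\psi-\tfrac14\psi^2)z^2-(z-1)=(z-1)^2\left(1+\frac z{(z+1)^2}\right).
\]
Lemma~\ref{lem:compare} gives $\int_{A_0}(z-1)\,d\hat P\leq\int_{A_0}(z-1)\,dP_{\hat\theta}$. Since $dP=z^2dP_{\hat\theta}$,
\[
\int_{A_0}(z-1)^2dP_{\hat\theta}\leq\int(\psi-\tfrac14\psi^2)\,dP-\int(\psi+\tfrac14\psi^2)\,d\hat P\lesssim\frac\ell n .
\]
By the triangle inequality in $L^2(P_{\hat\theta})$, the claim holds for subintervals of a cell. For a union of consecutive cells, $P_{\hat\theta}(A)=\hat P(A)$ and the claim is (\ref{ineq:intervals}). Any interval is a disjoint union of at most three intervals of these two kinds, and the triangle inequality in $\R^3$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:bayes}
Under Assumptions~\ref{assm:model} and \ref{assm:prior}, let $R:=n\E\Var(\mu_1|Y_1)$ be the Bayes risk. For a universal $C$,
\[
\E\|\hat\mu-\mu\|^2\leq R+C\bigl(R^{3/5}\log^{6/5}n+\log^3n\bigr).
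\]
In particular $\E\|\hat\mu-\mu\|^2/R\to1$ along every sequence of such priors with $R/\log^3n\to\infty$.
\end{theorem}
\begin{proof}
Let $\xi:=1/(1+\sigma^2)$. The density of $U_1$ is $q_*(t)=2\E[\sqrt\xi\,\varphi(\sqrt\xi\,t)]$. It is decreasing, and $q_*/\varphi$ is a mixture of non-decreasing exponential functions of $t^2$. So Lemma~\ref{lem:fit} applies. Put
\[
b_*(t):=\E[\xi|U_1=t],\qquad r_*(t):=tb_*(t),\qquad\delta_*(t):=t-r_*(t),
\]
and $\gamma(t):=t^2\Var(\xi|U_1=t)$. Then $q_*'=-r_*q_*$ and $tb_*'=-\gamma$. The Bayes rule is $\sign(y)\delta_*(|y|)$, and the posterior variance is $\delta_*'=1-b_*+\gamma$. Therefore
\[
R=n\int\delta_*'q_*,\qquad\E\|\hat\mu-\mu\|^2-R=\E\sum_i(r-r_*)^2(U_i).
\]

\emph{Crude bounds.} Let $\rho(t):=\ell/(\sqrt\ell+t)$. If $q_*(t)\geq n^{-5}$, then $\E[e^{\xi t^2/2}|U_1=t]\leq n^5$. The first two conditional moments of $\xi t^2$ are then $O(\ell)$ and $O(\ell^2)$. As $\xi\leq1$,
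\begin{equation}\label{ineq:crude}
r_*(t)^2+\gamma(t)=\E[\xi^2t^2|U_1=t]\lesssim\min(\ell,\ell^2/t^2)\lesssim\rho(t)^2 .
\end{equation}
Let $\mathcal T:=\{t:q_*(t)\geq n^{-4}\}$, which is contained in $[0,n^4]$. Lemma~\ref{lem:score} gives $r(U_i)\lesssim\rho(U_i)$ whenever $U_i\leq n^4$.

Observations outside $\mathcal T$ contribute $O(1)$ to the regret. Indeed, the expected number of them below $n^2$ is at most $1/n$, and those above $n^2$ have $r(U_i)\leq1/n$ by Lemma~\ref{lem:identities}. Moreover $r_*(t)^2\leq2\int_0^tr_*\leq2\log(1/q_*(t))$, so
\[
n\int_{\mathcal T^c}r_*^2q_*\leq n\int_0^{n^{-4}}\sqrt{2\log(1/y)}\,dy\lesssim1 .
\]
The failure of the event in Lemma~\ref{lem:fit} adds $O(\ell/n)$ from observations in $\mathcal T$. We work on that event from now on.

\emph{A pointwise bound.} Let $0<w\leq w_0$, where $w_0\leq1/8$ is a small universal constant. For $t\in\mathcal T$ put
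\[
v=v(t):=\frac w{\rho(t)},\qquad A(t):=[t-4v,t+4v]\cap\R_{\geq0},\qquad\epsilon=\epsilon(t):=\sqrt{\frac\ell{nq_*(t)v}} .
\]
On $A(t)$ we have $\rho\asymp\rho(t)$. If $w_0$ is small, then (\ref{ineq:crude}) and continuity show that $q_*$ stays within a factor two of $q_*(t)$ on $A(t)$. Set $b_*=1$ on the negative half-line. We claim that, at every observation $t\in\mathcal T$,
\begin{equation}\label{ineq:pointwise}
|r(t)-r_*(t)|\lesssim B(t)+\epsilon/v,\qquad B(t):=t\bigl(b_*(t-2v)-b_*(t+2v)\bigr).
\end{equation}

If $\epsilon$ exceeds a small universal constant, this follows from $|r-r_*|\lesssim\rho\leq1/v$. Otherwise, Lemma~\ref{lem:fit} shows that $\int q/\int q_*=1+O(\epsilon)$ over each subinterval of $A(t)$ of length $v/2$. Each such subinterval then contains a point where $|\log(q/q_*)|\lesssim\epsilon$. Choose such points $u_1\in[t,t+v/2]$ and $u_2\in[t+3v/2,t+2v]$. As $b$ and $b_*$ are non-increasing,
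\[
-C\epsilon\leq\int_{u_1}^{u_2}u\,(b-b_*)(u)\,du\leq\bigl(b(t)-b_*(t+2v)\bigr)\int_{u_1}^{u_2}u\,du .
\]
The last integral is at least $tv$, so $t(b(t)-b_*(t+2v))\geq-C\epsilon/v$. If $t\geq2v$, the same argument to the left of $t$ gives $t(b(t)-b_*(t-2v))\leq C\epsilon/v$. If $t<2v$, this last inequality holds because $b\leq1$. This proves (\ref{ineq:pointwise}).

\emph{Integration.} If $t\geq4v$, then $B(t)\leq2\int_{A(t)}\gamma$, where $\gamma\leq\delta_*'$ and $\gamma\lesssim\rho(t)^2$. If $t<4v$, then $B(t)\leq\delta_*(t+2v)\leq\int_{A(t)}\delta_*'$. In that case $t<\sqrt\ell$, so $\delta_*'\leq1+\gamma\lesssim\rho(t)^2$ on $A(t)$. In both cases,
\[
B(t)^2q_*(t)\lesssim v(t)\rho(t)^2\int_{A(t)}\delta_*'q_* .
\]
For fixed $u$, the set of $t$ with $u\in A(t)$ has length $\lesssim v(u)$. By Fubini's theorem, $n\int_{\mathcal T}B^2q_*\lesssim w^2R$. Also
\[
n\int_{\mathcal T}\frac{\epsilon^2}{v^2}\,q_*\leq\frac\ell{w^3}\int_0^\infty\rho^3=\frac{\ell^3}{2w^3}.
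\]
The regret is therefore $\lesssim w^2R+\ell^3/w^3$. Take $w=\min(w_0,(\ell^3/R)^{1/5})$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under Gaussian noise of known variance, the tail inflation MLE gives an asymptotically minimax estimator of a signal with $s=o(n)$ nonzero entries precisely when $s/\log n\to\infty$. Three features of the fit account for this.
\begin{itemize}
\item It dominates the data on convex non-decreasing functions. This keeps $\hat\mu$ from shrinking too much (Lemma~\ref{lem:norm}).
\item At a breakpoint it cannot lie far below the true density. This keeps $\hat\mu$ from shrinking too little, even though the model is wrong (Proposition~\ref{prop:cross}).
\item It responds to chance fluctuations throughout the tail. This costs a multiple of $\log^2n$, and sets the limit of adaptation (Proposition~\ref{prop:null}).
\end{itemize}
We do not claim that the term $s^{3/4}$ in Theorem~\ref{thm:oracle}, or the regret bound in Theorem~\ref{thm:bayes}, is optimal. Unknown noise variance and other reference densities are not treated here.

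\appendix

\section{Two Maximal Inequalities}

\begin{lemma}\label{lem:maximal}
Let $(U_i,\zeta_i)$ be independent pairs of real random variables with $\E\zeta_i^2<\infty$. For every $t$,
\[
\E\sup_{u\geq t}\Bigl|\sum_i\bigl(\zeta_i\1\{U_i>u\}-\E\zeta_i\1\{U_i>u\}\bigr)\Bigr|^2\leq16\sum_i\E\zeta_i^2\1\{U_i>t\}.
\]
\end{lemma}
\begin{proof}
By symmetrization, the left side is at most $4\E\sup_{u\geq t}|\sum_i\varepsilon_i\zeta_i\1\{U_i>u\}|^2$, where the $\varepsilon_i$ are independent random signs. Condition on the pairs and sort them by decreasing $U_i$. The sums are then partial sums of independent centered variables, and Doob's inequality applies.
\end{proof}

The second inequality uses the offset symmetrization of Liang, Rakhlin and Sridharan \cite{LRS}.

\begin{lemma}\label{lem:offset}
Let $x_1,\ldots,x_n$ be independent, with average law $P$, and let $\theta$ be a fixed function. Let $\Psi$ consist of the functions
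\[
c\,\1_A(x)\qquad\text{and}\qquad2\tanh\bigl((\theta(x)-\alpha-\alpha'x)/4\bigr)\1_A(x),
\]
where $A$ is an interval, $|c|\leq2$ and $\alpha,\alpha'\in\R$. With probability at least $1-n^{-2}$,
\[
\Xi:=n\sup_{\psi\in\Psi}\left(\int\psi\,d(P-\hat P)-\frac14\int\psi^2d(P+\hat P)\right)\lesssim\ell .
\]
On this event, every interval $A$ satisfies
\begin{equation}\label{ineq:intervals}
\bigl|\hat P(A)^{1/2}-P(A)^{1/2}\bigr|\lesssim\sqrt{\ell/n}.
\end{equation}
\end{lemma}
\begin{proof}
Let $(x_i')$ be an independent copy of $(x_i)$, and write $\psi_i=\psi(x_i)$ and $\psi_i'=\psi(x_i')$. By Jensen's inequality and symmetry,
\[
\E e^{\Xi/4}\leq\E\sup_{\psi\in\Psi}\exp\sum_i\left(\frac{\varepsilon_i(\psi_i'-\psi_i)}4-\frac{\psi_i'^2+\psi_i^2}{16}\right).
\]
Condition on the $2n$ points. For a single $\psi$, the expectation over the signs is at most one, because $\cosh y\leq e^{y^2/2}$.

Intervals select $O(n^2)$ subsets of the points. The values of the hyperbolic tangent at the points are determined, to within $1/n$, by the position of $(\alpha,\alpha')$ relative to $O(n^2)$ lines. There are $O(n^4)$ such positions. So $O(n^6)$ members of $\Psi$ approximate all the others to within $O(1/n)$ at the points, and this changes the exponent by $O(1)$. Thus $\E e^{\Xi/4}\lesssim n^6$, and Markov's inequality gives the first claim.

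For (\ref{ineq:intervals}), take $c=2(P-\hat P)(A)/(P+\hat P)(A)$. This gives $(P-\hat P)(A)^2\lesssim(\ell/n)(P+\hat P)(A)$.
\end{proof}

\end{document}
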